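\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assum}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\JS}{D_{\rm JS}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\SIC}{{\rm SIC}_{\rm JSD}}
\newcommand{\Mod}[1]{\mathbb{M}^{(#1)}}
\newcommand{\Pn}{\widehat{P}_{n}}
\DeclareMathOperator{\cl}{cl}

\title{Consistency of Model Choice with the Jensen--Shannon Divergence:\\ A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure consistency of an information criterion is traditionally proved by expanding the fit around an estimate and applying the law of the iterated logarithm. Corander, Remes and Koski introduced a criterion for simulator-based categorical models, the JSD-Razor rule, which measures fit by the Jensen--Shannon divergence (JSD). Their main result is its almost sure consistency for nested models. Here we give a short and complete proof of this result that uses no parameter estimate, no Taylor expansion, no metric property of JSD and no law of the iterated logarithm. The only probabilistic step is to expand the square of a random walk and bound one variance. The models may be arbitrary subsets of the probability simplex, subject to a separation condition that cannot be omitted. We also show that the companion statement for misspecified models is false as stated, and prove it under a quadratic growth condition.
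\end{abstract}

\section{Introduction}\label{sec:intro}

When a model is available only through a simulator, its likelihood cannot be used to score it against competing models. For categorical output, \citet{crk} proposed scoring a model by its smallest Jensen--Shannon divergence from the observed frequencies, together with a logarithmic penalty on dimension of the kind introduced by \citet{schwarz}. The resulting criterion is denoted by $\SIC$. Their Proposition~18 asserts that, among finitely many nested models, the first one to contain the true distribution minimizes $\SIC$ for all large sample sizes $n$, with probability one. This is the theorem we prove.

The argument in \citet[Section~5.2]{crk} relies on the consistency of the minimum JSD estimate, taken from a companion paper, and on the theorem of \citet{endres} that the square root of JSD is a metric. It also leaves one step open. The fits of two correct models are shown to tend to zero and are then treated as equal. Since the criterion multiplies these fits by $n$, convergence alone does not decide the comparison with a penalty of order $\ln n$. A rate is needed.

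For models with an explicit likelihood, the standard source of such a rate is a Taylor expansion followed by the law of the iterated logarithm, see \citet{hannan}, \citet{nishii} and \citet{sin}. \citet{csiszar} and \citet{gassiat} treat the harder problem of infinitely many candidate models, using typicality of Markov paths and empirical process bounds, respectively. \citet{nguyen2} dispense with differentiability in mixture models, and obtain consistency in probability for penalties slightly larger than $\ln n$.

Our proof rests on two observations. First, the fit of every correct model lies between zero and the divergence of the observed frequencies from the truth. Comparisons of this kind are familiar in order estimation on finite alphabets, and here they remove the parameters from the problem. Second, this divergence need only be $o(n^{-1}\ln n)$, and that rate follows from second moments once the squared error is expanded. The cross terms of the expansion form a degenerate $U$-statistic, whose martingale structure goes back to \citet{hoeffding}. The rate itself is not new, being weaker than the law of the iterated logarithm. The simplification is that it suffices and can be proved in a few lines.

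The entire proof consists of Lemmas~\ref{lem:rate} and~\ref{lem:fit} and the comparison in Proposition~\ref{prop:main}. The remaining material concerns the hypotheses and the misspecified case.

\section{Nested Models for Categorical Data}\label{sec:models}

This section fixes the notation and states our only assumption. We then check that the assumption holds in the parametric setting of \citet{crk}.

\subsection{Distributions and Models}

Let $\mathbb{P}\subset\mathbb{R}^{k}$ be the simplex of probability distributions on $\{a_1,\ldots,a_k\}$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\cl$ for the Euclidean inner product, norm and closure. Any two points of $\mathbb{P}$ are at distance at most $\sqrt2$.

The observations $D_1,D_2,\ldots$ are i.i.d.\ with distribution $P_o\in\mathbb{P}$, and $\rho$ denotes the smallest positive coordinate of $P_o$. With $Y_m\in\mathbb{P}$ the point mass at $D_m$, the empirical distribution is $\Pn=n^{-1}\sum_{m=1}^{n}Y_m$.

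We identify a simulator model with the nonempty set of distributions that it can generate. The candidate models and their parametric dimensions satisfy
\[
\Mod{1}\subseteq\cdots\subseteq\Mod{L}\subseteq\mathbb{P},
\qquad d_1\le\cdots\le d_L .
\]
Except in Section~\ref{sec:miss}, we suppose that $P_o\in\Mod{L}$, and $l_o$ is the least index with $P_o\in\Mod{l_o}$.

\subsection{The Separation Assumption}\label{sec:assum}

\begin{assum}\label{ass:sep}
{\rm (a)} If $l<l_o$, then $P_o\notin\cl\Mod{l}$.
{\rm (b)} If $l>l_o$ and $d_l=d_{l_o}$, then $P_o\notin\cl\bigl(\Mod{l}\setminus\Mod{l_o}\bigr)$.
\end{assum}

Part (a) is the condition $\delta>0$ used in the proof of \citet[Proposition~18]{crk}, and it is automatic for closed models. Part (b) concerns only ties in dimension. For closed models of strictly increasing dimension, the assumption therefore imposes nothing.

In the parametric setting, $\Mod{l}=\{P_\theta\mid\theta\in\Theta^{(l)}\}$, where the sets $\Theta^{(l)}\subset\mathbb{R}^{d_l}$ are compact and are nested by appending zero coordinates, and $\theta\mapsto P_\theta$ is continuous and one-to-one. Each model is then compact, so (a) holds. Suppose further, as in the regularity conditions of \citet{birch}, that the true parameter is interior to $\Theta^{(l_o)}$. If $l>l_o$ and $d_l=d_{l_o}$, the image of $\Theta^{(l)}\setminus\operatorname{int}\Theta^{(l_o)}$ is a compact set that contains $\Mod{l}\setminus\Mod{l_o}$ and omits $P_o$. Hence (b) holds too. For a tie in dimension with the true parameter on the boundary, consistency itself can fail, see Example~\ref{ex:tie}.

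\section{The Jensen--Shannon Divergence as a Measure of Fit}\label{sec:jsd}

In this section we bound JSD by a squared distance and find a rate for the squared distance from $\Pn$ to $P_o$. Together these describe the fit of a set of distributions to the data.

\subsection{Definition and an Upper Bound}

For $P=(p_i)$ and $Q=(q_i)$ in $\mathbb{P}$, put $M=(m_i)=(P+Q)/2$. Let $\KL(P,M)=\sum_i p_i\ln(p_i/m_i)$ and $H(P)=-\sum_i p_i\ln p_i$, where terms with $p_i=0$ vanish. The Jensen--Shannon divergence \citep{lin} is
\begin{equation}\label{eq:jsd}
\JS(P,Q)=\tfrac12\KL(P,M)+\tfrac12\KL(Q,M)=H(M)-\tfrac12H(P)-\tfrac12H(Q).
\end{equation}
Since $H$ is continuous and strictly concave, $\JS$ is continuous on $\mathbb{P}\times\mathbb{P}$, zero when $P=Q$, and positive otherwise. Summing over the indices with $m_i>0$ and using $\ln x\le x-1$, we have
\[
\KL(P,M)\le\sum_i\frac{p_i^2}{m_i}-1=\sum_i\frac{(p_i-m_i)^2}{m_i}
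=\frac12\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}.
\]
The same bound holds for $\KL(Q,M)$, and so
\begin{equation}\label{eq:upper}
2\JS(P,Q)\le\sum_{i:\,p_i+q_i>0}\frac{(p_i-q_i)^2}{p_i+q_i}.
\end{equation}
This inequality is known with a better constant, see \citet{topsoe}.

\subsection{A Rate for the Empirical Distribution}

We use two textbook facts \citep[Chapter~12]{williams}. A martingale with bounded second moments converges almost surely. Kronecker's lemma states that if $0<b_m\uparrow\infty$ and $\sum_m x_m/b_m$ converges, then $\sum_{m\le n}x_m=o(b_n)$.

\begin{lemma}\label{lem:rate}
With probability one, $n\|\Pn-P_o\|^2=o(\ln n)$.
\end{lemma}

\begin{proof}
Put $Z_m=Y_m-P_o$, $S_n=Z_1+\cdots+Z_n=n(\Pn-P_o)$ and $\xi_m=\langle S_{m-1},Z_m\rangle$. As $\|Z_m\|^2\le2$, expanding the square gives
\begin{equation}\label{eq:square}
\|S_n\|^2\le 2n+2\sum_{m=2}^{n}\xi_m .
\end{equation}
The vector $Z_m$ has mean zero and is independent of $D_1,\ldots,D_{m-1}$, so the $\xi_m$ are martingale differences. Thus $E\|S_n\|^2\le2n$ by Equation~(\ref{eq:square}), and $E\xi_m^2\le2E\|S_{m-1}\|^2\le4m$ by the Cauchy--Schwarz inequality. Martingale differences are orthogonal, whence for every $n$
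\[
E\Bigl(\sum_{m=2}^{n}\frac{\xi_m}{m\ln m}\Bigr)^{2}
\le\sum_{m=2}^{\infty}\frac{4}{m(\ln m)^2}<\infty .
\]
The series $\sum_m\xi_m/(m\ln m)$ therefore converges almost surely. Kronecker's lemma gives $\sum_{m=2}^{n}\xi_m=o(n\ln n)$, and Equation~(\ref{eq:square}) gives $\|S_n\|^2=o(n\ln n)$.
\end{proof}

The squaring is what makes this work. Applied directly to $S_n$ with $b_m=\sqrt{m\ln m}$, the same two facts lead to the divergent series $\sum_m 1/(m\ln m)$.

\subsection{The Fit of a Set of Distributions}

For $C\subseteq\mathbb{P}$ define
\[
F_n(C):=\inf_{Q\in C}\JS(\Pn,Q),\qquad F_n(\emptyset):=+\infty .
\]
When $C$ is a parametric model with a minimum JSD estimate, $F_n(C)$ is the divergence attained by that estimate.

\begin{lemma}\label{lem:fit}
With probability one, the following hold for every $C\subseteq\mathbb{P}$.
\begin{description}
\item[(i)] If $P_o\in C$, then $nF_n(C)=o(\ln n)$.
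\item[(ii)] If $P_o\notin\cl C$, then $\liminf_n F_n(C)>0$.
\end{description}
\end{lemma}

\begin{proof}
Almost surely, the conclusion of Lemma~\ref{lem:rate} holds and no category of probability zero is ever observed. Fix such a sample path. If $P_o\in C$, then Equation~(\ref{eq:upper}) gives
\[
0\le 2nF_n(C)\le2n\JS(\Pn,P_o)\le\frac{n}{\rho}\|\Pn-P_o\|^2=o(\ln n).
\]
If $C$ is nonempty and $P_o\notin\cl C$, take a closed ball $B$ in $\mathbb{P}$ around $P_o$ that is disjoint from $\cl C$. Then $\JS$ has a positive minimum on the compact set $B\times\cl C$, and $\Pn\in B$ for all large $n$ by Lemma~\ref{lem:rate}.
\end{proof}

\section{Consistency Properties of $\SIC$}\label{sec:cons}

In our notation, the criterion of \citet{crk} is
\begin{equation}\label{eq:sic}
\SIC\bigl(\Mod{l}\bigr)=2nF_n\bigl(\Mod{l}\bigr)+\frac{d_l}{2}\ln\frac{n}{8\pi}.
\end{equation}
We first prove its consistency when some candidate contains $P_o$, and then consider the case where none does.

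\subsection{The True Distribution Belongs to a Model}

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass:sep}, with probability one, for all large $n$,
\begin{equation}\label{eq:main}
\SIC\bigl(\Mod{l_o}\bigr)\le\SIC\bigl(\Mod{l}\bigr)\quad\text{for every } l\ne l_o .
\end{equation}
More precisely, the two sides are eventually equal if $l>l_o$ and $d_l=d_{l_o}$. For every other $l\neq l_o$, the right side minus the left tends to $+\infty$.
\end{proposition}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem:fit} holds. Part (i), applied to $\Mod{l_o}$, gives
\begin{equation}\label{eq:diff}
\SIC\bigl(\Mod{l}\bigr)-\SIC\bigl(\Mod{l_o}\bigr)
=2nF_n\bigl(\Mod{l}\bigr)+\frac{d_l-d_{l_o}}{2}\ln n+o(\ln n).
\end{equation}
\begin{description}
\item[$l<l_o$:] By Assumption~\ref{ass:sep}(a) and part (ii), the first term on the right grows at least linearly in $n$. The others are $O(\ln n)$, so the sum tends to $+\infty$.
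\item[$l>l_o$, $d_l>d_{l_o}$:] By part (i) the first term is $o(\ln n)$. The second is a positive multiple of $\ln n$, so the sum tends to $+\infty$.
\item[$l>l_o$, $d_l=d_{l_o}$:] The penalties agree, and
\[
F_n\bigl(\Mod{l}\bigr)=\min\Bigl\{F_n\bigl(\Mod{l_o}\bigr),\,F_n\bigl(\Mod{l}\setminus\Mod{l_o}\bigr)\Bigr\}.
\]
The first entry tends to zero by part (i). The second has a positive lower limit by Assumption~\ref{ass:sep}(b) and part (ii). Hence the two fits are eventually equal.\qedhere
\end{description}
\end{proof}

Neither part of Assumption~\ref{ass:sep} can be omitted. If $P_o\in\cl\Mod{l}$ and $d_l<d_{l_o}$, then $nF_n(\Mod{l})=nF_n(\cl\Mod{l})=o(\ln n)$, and the difference in Equation~(\ref{eq:diff}) tends to $-\infty$. The next example deals with part (b).

\begin{example}\label{ex:tie}
Let $k=2$, $P_\theta=(\theta,1-\theta)$, $\Theta^{(1)}=[\frac14,\frac12]$, $\Theta^{(2)}=[\frac14,\frac34]$ and $P_o=P_{1/2}$. Here $l_o=1$ and $d_1=d_2=1$. Whenever the first coordinate of $\Pn$ lies in $(\frac12,\frac34]$, we have $F_n(\Mod{2})=0<F_n(\Mod{1})$. Thus Equation~(\ref{eq:main}) fails with probability tending to $\frac12$.
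\end{example}

\subsection{The True Distribution Lies Outside the Models}\label{sec:miss}

Proposition~21 of \citet{crk} concerns a $P_o$ with positive coordinates that belongs to no candidate. It asserts that $\SIC$ is eventually minimized by a model containing a best JSD approximation to $P_o$, which we take to be the first such model. This needs a further hypothesis, even for smooth compact models. When two distinct distributions approximate $P_o$ equally well, their scores can differ on the scale $\sqrt n$, which overwhelms the penalty. For likelihoods this effect is well known \citep{vuong,sin}.

\begin{example}\label{ex:miss}
Let $k=3$ and $P_o=(\frac13,\frac13,\frac13)$. The circle $\Gamma=\{P\in\mathbb{P}\mid\|P-P_o\|=\frac14\}$ lies in the interior of the simplex. Let $Q$ minimize $\JS(P_o,\cdot)$ on $\Gamma$. Since $Q\ne P_o$, we may label the categories so that $q_1\ne q_2$. By symmetry, $Q'=(q_2,q_1,q_3)$ is another minimizer.

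Take $\Mod{1}=\{Q\}$ with $d_1=0$. Let $\Mod{2}$ be a closed proper arc of $\Gamma$ with $Q$ and $Q'$ in its relative interior, parametrized by angle, so that $d_2=1$. This parametrization is analytic, one-to-one and of full rank, and $\Mod{1}$ already contains a best approximation to $P_o$.

The function $f(P)=\JS(P,Q)-\JS(P,Q')$ vanishes at $P_o$, and differentiation of Equation~(\ref{eq:jsd}) gives
\[
f(P)=b\,(p_1-p_2)+O\bigl(\|P-P_o\|^2\bigr),\qquad
b=\frac12\ln\frac{1/3+q_2}{1/3+q_1}\ne0 .
\]
By the central limit theorem, $\sqrt n f(\Pn)$ converges in law to $N(0,2b^2/3)$. Since $Q'\in\Mod{2}$,
\[
\SIC\bigl(\Mod{1}\bigr)-\SIC\bigl(\Mod{2}\bigr)\ge2nf(\Pn)-\frac12\ln\frac{n}{8\pi},
\]
and the right side is positive with probability tending to $\frac12$. Consistency fails even in probability.
\end{example}

Consistency is restored if the divergence grows quadratically away from the best approximation. The use of such a condition to control a perturbed minimum is standard in optimization, see \citet[Chapter~4]{bonnans}.

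\begin{proposition}\label{prop:miss}
Let all coordinates of $P_o$ be positive. Suppose that there are $Q^{*}\in\Mod{L}$ and $c>0$ with
\begin{equation}\label{eq:growth}
\JS(P_o,Q)\ge\JS(P_o,Q^{*})+c\|Q-Q^{*}\|^2\quad\text{for all } Q\in\Mod{L}.
\end{equation}
Let $l^{*}$ be the least index with $Q^{*}\in\Mod{l^{*}}$, and let Assumption~\ref{ass:sep} hold with $(Q^{*},l^{*})$ in place of $(P_o,l_o)$. Then the conclusions of Proposition~\ref{prop:main} hold with $l^{*}$ in place of $l_o$.
\end{proposition}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem:rate} holds, and put $r_n=\|\Pn-P_o\|$. Take $n$ so large that all coordinates $\widehat p_i$ of $\Pn$ are at least $\rho/2$. By the entropy form of Equation~(\ref{eq:jsd}),
\[
\JS(\Pn,Q)-\JS(\Pn,Q^{*})-\JS(P_o,Q)+\JS(P_o,Q^{*})
=-\sum_{i=1}^{k}\int_{p_{o,i}}^{\widehat p_i}\int_{q_i^{*}}^{q_i}\frac{dv\,du}{2(u+v)} .
\]
The integrand is at most $1/\rho$, so by the Cauchy--Schwarz inequality the right side has absolute value at most $r_n\|Q-Q^{*}\|/\rho$. For $Q\in\Mod{L}$, Equation~(\ref{eq:growth}) now gives
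\begin{equation}\label{eq:perturb}
\JS(\Pn,Q)-\JS(\Pn,Q^{*})
\ge c\|Q-Q^{*}\|^2-\frac{r_n}{\rho}\|Q-Q^{*}\|
\ge\frac c2\|Q-Q^{*}\|^2-\frac{r_n^2}{2c\rho^2}.
\end{equation}

For $C\subseteq\Mod{L}$ put $G_n(C)=F_n(C)-\JS(\Pn,Q^{*})$. If $Q^{*}\in C$, then $-r_n^2/(2c\rho^2)\le G_n(C)\le0$, and so $nG_n(C)=o(\ln n)$. If $Q^{*}\notin\cl C$, then $\liminf_nG_n(C)>0$ by Equation~(\ref{eq:perturb}). These are parts (i) and (ii) of Lemma~\ref{lem:fit} for $G_n$ and $Q^{*}$. Replacing $F_n$ by $G_n$ in Equation~(\ref{eq:sic}) shifts all scores by the same amount, so the proof of Proposition~\ref{prop:main} applies unchanged.
\end{proof}

Equation~(\ref{eq:growth}) holds under the usual parametric conditions. Let $\Theta^{(L)}$ be compact, and let $\theta\mapsto P_\theta$ be twice continuously differentiable with positive coordinates. Suppose that $\theta\mapsto\JS(P_o,P_\theta)$ has a unique minimizer $\theta^{*}$, which is interior and has a positive definite Hessian, and put $Q^{*}=P_{\theta^{*}}$. On a neighborhood of $\theta^{*}$ the excess divergence is at least a positive multiple of $\|\theta-\theta^{*}\|^2$, and hence of $\|P_\theta-Q^{*}\|^2$. Outside that neighborhood it is bounded away from zero, while $\|P_\theta-Q^{*}\|^2\le2$.

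\section{Discussion and Conclusions}

The consistency of the JSD-Razor rule comes from a separation of scales. The fit term of the criterion is $o(\ln n)$ for a set that contains the truth and of order $n$ for a set that stays away from it, while the penalty lies between the two. Neither fact involves a parametrization. Proposition~\ref{prop:main} therefore also covers models that are non-smooth or non-identifiable, and true distributions with zero coordinates. This is useful for simulators, whose regularity is difficult to verify.

Like the consistency theorem of \citet{crk}, our results concern the exact infimum of the divergence. In practice that infimum is estimated from simulations. For strictly increasing dimensions, Equation~(\ref{eq:diff}) shows that consistency is retained whenever the error in each estimated fit is almost surely $o(n^{-1}\ln n)$. We do not address the number of simulations needed to reach this accuracy.

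\end{document}
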